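\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}
\title{\bf The cost of exact ranking below the SyncRank threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation needed to recover a ranking of $n$ items exactly when the
data are too noisy for angular synchronization. Each pair is compared with
probability $q=n^{-\alpha}$. A comparison reports the true rank offset with
probability $p=n^{-\beta}$, and a random offset otherwise. Between the spectral
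threshold $nqp^2=1$ and the connectivity scale $nqp=1$, we recover every rank in time
$\exp(n^{\delta^*+\varepsilon})$, where $\delta^*=(\alpha+2\beta-1)/\beta$. We prove a
low-degree lower bound with the same exponent: for a uniformly random ranking,
estimators of degree $n^{\delta^*-\varepsilon}$ have vanishing correlation with the
order of two given items. For complete comparisons we also recover the ranking in
polynomial time at $p=\lambda/\sqrt n$, for every constant $\lambda>0$.
\end{abstract}

\section{Introduction}

SyncRank~\cite{Cuc} turns rank offsets into angles, synchronizes the angles and sorts
them. Rao~\cite{Rao} studies it under additive Gaussian noise and, following Zhong and
Boumal~\cite{ZB}, states that its semidefinite relaxation is tight for
$\sigma=O(\sqrt{n/\log n})$. That paper emphasizes two goals, exact recovery of the
ranking and tolerance of completely randomized comparisons, which its theorem does not
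settle. The accompanying bound $O(\sigma\sqrt{\log n/n})$ on the angular error is far
larger, at this noise level, than the spacing $\pi/(n-1)$ between ranks. Moreover, if
only a fraction $p$ of the comparisons is genuine, the effective noise level is
$\sigma\approx1/p$, so the approach stops near $p=n^{-1/2}$. Yet the data determine the
ranking almost down to $p=1/n$.

We ask what an exact ranking costs at each point of this gap. For synchronization over
a fixed finite group, the evidence is that the cost jumps from polynomial to nearly
exponential at the spectral threshold~\cite{Kun}. Ranking behaves differently, for a
reason visible in the normalization $\pi/(n-1)$: the number of possible offsets grows
with the number of items, so outliers are seldom exactly consistent with each other.

With complete comparisons, we show that the spectral threshold can be undercut by any
constant factor in polynomial time. Beyond that, at $p=n^{-\beta}$, time
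$\exp(n^{2-1/\beta+\varepsilon})$ suffices, and estimators of degree
$n^{2-1/\beta-\varepsilon}$ fail. The exponent rises continuously from $0$ to $1$
across the gap.

\subsection{Related Works}

The outlier model for ranking is due to Cucuringu~\cite{Cuc}. Spectral error and
displacement bounds for it appear in~\cite{DCT,ZL}. The spectral transition at
$nqp^2\asymp1$ goes back to Singer~\cite{Sin}; see also~\cite{RG}. Information limits
for pairwise differences are studied in~\cite{CSG}. The strongest efficient guarantee
for exact recovery that we know is that of Chen and Cand\`es~\cite[Theorem~6]{CC}. It
allows large alphabets and requires $nqp^2$ to exceed a large constant.

The closest lower bounds concern smaller alphabets. For a fixed finite group and
$p=\lambda/\sqrt n$ with $\lambda<1$, Kunisky~\cite{Kun} rules out strongly separating
tests of coordinate degree $O(n/\log n)$. Li~\cite{Li} gives conditional hardness of
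estimation below the spectral threshold in a Gaussian model with $n^{o(1)}$ frequencies.

Our algorithms borrow several ideas. Cycle consistency is used to screen edges
in~\cite{LS}. Subgraph counts beat the Kesten--Stigum bound in block models with many
communities~\cite{CMSW,CGV}, and sums over many non-isomorphic subgraphs are used in
graph matching~\cite{BCLSS}. Combining eigenvectors from many frequencies is due to Gao
and Zhao~\cite{GZ}. Search over sets of size $n^\delta$ gives time--signal tradeoffs
for densest subgraph~\cite{BCCFV} and sparse PCA~\cite{DKWB}.

Our lower bound is in the framework of Schramm and Wein~\cite{SW}, and uses a dual
witness as Sohn and Wein do~\cite{SoW}. Conditioning away dense subgraphs is known in
detection problems~\cite{DMW}, and permutation priors are treated by other methods
in~\cite{EGV,CGGV}. To reach the exact power of the degree, we build the conditioning
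into the witness and replace cumulant bounds by an expansion in transpositions.

\section{Theorem}

\subsection{Ranking Data Model}

The \textbf{ranking} is a bijection $r:[n]\to[n]$. Put $L=2n-1$ and identify the
offsets $-(n-1),\dots,n-1$ with $\Z_L$. The \textbf{comparison graph} $G$ contains each
pair with probability $q$. For $i<j$ let $B_{ij}$ be Bernoulli$(p)$ and let $Z_{ij}$ be
uniform on $\Z_L$. All these choices are independent. We observe $G$ and, for $ij\in G$,
the \textbf{raw comparison}
\begin{equation}
Y_{ij}=-Y_{ji}=\begin{cases}r_i-r_j&\text{if }B_{ij}=1,\\ Z_{ij}&\text{if }B_{ij}=0.\end{cases}
\end{equation}
Edges of $G$ with $B_{ij}=1$ are \textbf{inliers}. The parameters $p,q$ are known.

A real estimator $\hat x(G,Y)$ has \textbf{degree} at most $D$ if, for each $G$, it is
a sum of functions that each depend on at most $D$ comparisons. Its dependence on $G$ is
unrestricted. For uniformly random $r$, put $x=\sgn(r_1-r_2)$ and
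\[
\Corr_D=\sup_{\deg\hat x\le D}\frac{\E[\hat x\,x]}{\sqrt{\E[\hat x^2]}}.
\]
The least mean squared error in degree $D$ is $1-\Corr_D^2$.

\subsection{Main result}

\begin{theorem}[Cost of Exact Ranking]\label{thm:main}
Fix $\alpha\ge0$ and $\beta>0$ with $\alpha+\beta<1\le\alpha+2\beta$. Let
$q=n^{-\alpha}$, $p=n^{-\beta}$ and
\[
\delta^*=\frac{\alpha+2\beta-1}{\beta}.
\]
For every $\varepsilon>0$ the following hold.
\begin{itemize}
\item[(a)] There is an algorithm running in time $O(\exp(n^{\delta^*+\varepsilon}))$
that, for every ranking $r$, returns $r$ with probability $1-o(1)$.
\item[(b)] If $1\le D\le n^{\delta^*-\varepsilon}$, then $\Corr_D\le n^{-\Omega(1)}$.
\end{itemize}
\end{theorem}

Part (b) follows from a bound that is uniform in the parameters.

\begin{theorem}[Low-Degree Bound]\label{thm:lower}
There is an absolute constant $C$ such that, for all large $n$, all $0<q\le1$, all
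$p=n^{-\beta}\in(1/n,1/2]$ and all $1\le D\le n/20$,
\[
\Corr_D^2\le(\log n)^C\,nqp^2D^\beta .
\]
\end{theorem}

\begin{theorem}[Any Constant Below the Spectral Threshold]\label{thm:poly}
Fix $0<\lambda\le1$, and let $q=1$ and $p=\lambda/\sqrt n$. There is an algorithm
running in time $n^{O(\lambda^{-6})}$ that, for every ranking $r$, returns $r$ with
probability $1-o(1)$.
\end{theorem}

All three theorems are unconditional. The two parts of Theorem~\ref{thm:main} match
under the usual correspondence between degree $D$ and time $n^{O(D)}$. That
correspondence is conjectural, so part (b) is evidence, and not a proof, that no faster
algorithm exists. The algorithm in part (a) is a search, and we do not claim that it
has low degree.

\subsection{Steps}

Both algorithms split the items into sets $V_1,V_2,V_3$ of size $n/3+O(1)$.
\begin{enumerate}
\item \textbf{Consistency Testing}: Use $V_2$ to find reliable offsets. For
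Theorem~\ref{thm:main}, guess the ranks of a small anchor set and search for dense,
exactly consistent subgraphs joining it to $V_1$. For Theorem~\ref{thm:poly}, count
subgraphs of bounded size to list the plausible offsets of each pair in $V_1$.
\item \textbf{Synchronization}: Produce candidate labellings of $V_1$. The first
algorithm reads them from the subgraphs it found. The second discards implausible
comparisons and runs spectral synchronization at every frequency.
\item \textbf{Rank Extraction}: Correct each candidate by two rounds of voting through
$V_3$, and keep the one that fits the most comparisons.
\end{enumerate}

\subsection{Instance-Level Illustration}

The following first-moment heuristic explains the exponent and is not used in the
proofs. Take $q=1$ and $p=n^{-2/3}$, and consider sets of $n^\delta$ items with
$\delta<2/3$. The densest such set has about $(1-\delta)/(2/3-\delta)$ inliers per item.
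By choosing both the set and its labels, one can fit about $(2-\delta)/(1-\delta)$
outliers per item. The first quantity overtakes the second at $\delta=1/2=\delta^*$,
where both equal $3=1/(1-\beta)$. For comparison, guessing enough ranks to determine the
others directly by voting takes time $\exp(n^{2/3+o(1)})$.

\section{Proof of theorem}

\subsection{Analytical Framework}

``With high probability'' means with probability $1-o(1)$. Graphs on the items are
identified with their edge sets.

\subsubsection*{Characters}

Let $\omega=\exp(2\pi\mathrm i/L)$. For antisymmetric arrays $a,y$ over $\Z_L$ put
$\chi_a(y)=\prod_{i<j}\omega^{a_{ij}y_{ij}}$. The support of $a$ is a graph, and $|a|$
is its number of edges. Write $dr$ for the array $(r_i-r_j)$.

\subsubsection*{Results from the Literature}

\begin{itemize}
\item \textbf{Balanced graphs}~\cite{RV}. If $1\le v-1\le e\le\binom v2$, there is a
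graph with $v$ vertices and $e$ edges in which every nonempty vertex set $S$ spans at
most $\frac e{v-1}(|S|-1)$ edges.
\item \textbf{Spanning trees}~\cite{Edm}. By Edmonds' description of the spanning tree
polytope, such a graph has a random spanning tree that contains each edge with
probability $(v-1)/e$.
\item \textbf{Spread measures}~\cite{FKNP}. Let $H$ be a random subset of size
$\ell\ge2$ of a finite set, with $\Pr(J\subseteq H)\le\kappa^{|J|}$ for all $J$. A
binomial random subset of density $C_0\kappa\log\ell\le1$ contains a possible value of
$H$ with probability at least $1/2$. Here $C_0$ is absolute.
\item \textbf{Matrix norms}~\cite[Corollary 3.12 and Remark 3.13]{BvH}. Let $X$ be an
$m\times m$ Hermitian matrix with zero diagonal. Suppose its entries above the diagonal
are independent and centered, with modulus at most $2$ and variance at most $\sigma^2$.
Then $\|X\|=O(\sigma\sqrt m+\sqrt{\log m})$ with probability $1-O(m^{-3})$. (Apply the
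real bound to the dilations of the real and imaginary parts of the upper triangle.)
\end{itemize}

\subsubsection*{Rank Extraction}

A \emph{labelling} $\ell$ assigns elements of $\Z_L$ to items. It \emph{satisfies} $ij$
if $ij\in G$ and $Y_{ij}=\ell_i-\ell_j$. Put $q_0=q(1-p)/L$. A fixed labelling satisfies
$ij$ with probability $qp+q_0$ if $\ell-r$ takes the same value at $i$ and $j$, and with
probability $q_0$ otherwise.

\begin{lemma}[From Candidates to the Exact Ranking]\label{lem:finish}
Let $nqp\ge n^{\Omega(1)}$. Suppose a list of labellings of $V_1$ is computed from the
data inside $V_1\cup V_2$, and with high probability one of them agrees with a shift of
$r$ on at least $3/4$ of $V_1$. Then $r$ can be found with high probability, in
polynomial time per labelling.
\end{lemma}

\begin{proof}
Given $\ell$, label each $z\in V_3$ by the most frequent value of $\ell_i+Y_{zi}$ over
its neighbours $i\in V_1$. For the good candidate, the correct value has expected count
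at least $\frac34qp|V_1|$, and any other value has expected count at most
$\frac14qp|V_1|+1$. These comparisons are independent of the list, so Chernoff's bound
shows that all of $V_3$ is labelled correctly, up to the shift. Relabel $V_1\cup V_2$
from $V_3$ in the same way. The same bound shows that with high probability voting from
correct labels makes no error. So one final candidate is a shift of $r$.

Choose a final candidate that satisfies the most pairs. Fix a labelling $\ell$ for which
the largest level set of $\ell-r$ has size $n-t<n$. At least $tn/2$ pairs join different
level sets. For such a pair let $X$ be the indicator that $\ell$ satisfies it minus the
indicator that $r$ does. Since $pL\to\infty$, we have
$\E\exp(X)\le1+2q_0-qp/2\le\exp(-qp/4)$. Up to shift there are at most $(nL)^t$ such
labellings. The probability that some labelling other than a shift of $r$ does as well
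as $r$ is therefore at most $\sum_{t\ge1}(nL)^t\exp(-qptn/8)=o(1)$. Finally, only one
shift of $r$ has image $[n]$.
\end{proof}

\subsection{Recovery by Search}

In this subsection $\alpha,\beta$ are as in Theorem~\ref{thm:main}, and
$\rho^*=1/(1-\beta)$.

\begin{lemma}[Template]\label{lem:template}
There are numbers $\rho>\rho_0>\rho^*$, arbitrarily close to $\rho^*$, and a graph $F$
with two roots $o,o'$, with $v$ other vertices and $e=\rho v$ edges, such that:
\begin{itemize}
\item[(i)] for each set $S$ of non-roots, $S\cup\{o,o'\}$ spans at most $\rho|S|$ edges;
\item[(ii)] some random spanning tree of $F$ contains each edge with probability $1/\rho_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a rational $\rho_0>\rho^*$. By~\cite{RV} there is a graph on at least two vertices
in which every nonempty $S$ spans at most $\rho_0(|S|-1)$ edges, with equality for the
whole graph. Let $F_0$ be a smallest one, with $v_0+1$ vertices. By minimality there is
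$\gamma>0$ such that each proper subset $S$ with $|S|\ge2$ spans at most
$\rho_0(|S|-1)-\gamma$ edges.

Choose two terminals in $F_0$, glue $t\ge2$ copies in series, and let the two end
terminals be the roots. Then $v=tv_0-1$ and $\rho=\rho_0(1+1/v)$. Property (ii) holds in
each copy, and hence in $F$. It implies that every nonempty $Q\subseteq V(F)$ spans at
most $\rho_0(|Q|-1)$ edges.

If $S\cup\{o,o'\}$ induces a disconnected graph, summing over components bounds its
edges by $\rho_0|S|$. Otherwise it contains all the terminals. If it misses a vertex in
exactly $j$ copies, then $|S|\ge v-jv_0$, and it spans at most
\[
\rho_0(|S|+1)-j\gamma\le\rho_0(|S|+1)-j\rho_0v_0/v\le\rho|S|
\]
edges, once $t$ is large.
\end{proof}

Fix $F$. Constants in this subsection may depend on it. Let $k$ be the least positive
integer with
\begin{equation}\label{eq:k}
(n/k)(kqp)^\rho\ge(\log n)^{3\rho}.
\end{equation}
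Then $k=n^{\delta+o(1)}$, where $\delta=\alpha+\beta-\frac{1-\alpha-\beta}{\rho-1}$. This
exponent lies in $(\delta^*,1)$ and tends to $\delta^*$ as $\rho\to\rho^*$. Since
$k\to\infty$, the two sides of \eqref{eq:k} are within a factor $2$.

Fix an anchor set $P\subset V_2$ of size $k$. Split $V_2\setminus P$ into sets $W_u$ of
size $\Omega(n)$, one for each non-root $u$ of $F$. Split all but fewer than $k$ items
of $V_1$ into blocks of size $k$. A \emph{lift} for a block $R$ is formed by choosing
$k$-sets $X_u\subset W_u$, setting $X_o=P$ and $X_{o'}=R$, and placing a perfect
matching between $X_u$ and $X_w$ for each edge $uw$ of $F$.

\begin{lemma}[Genuine Lifts Exist]\label{lem:exist}
With high probability every block has a lift consisting of inliers.
\end{lemma}

\begin{proof}
Let $H$ be a uniform lift for $R$, and let $J$ be a subgraph of some lift. Suppose $J$
touches $x_u$ items of $W_u$, and put $x_o=x_{o'}=k$. Then $J$ has at most
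$\min(x_u,x_w)$ edges over $uw$. Applying (i) to the sets $\{u:x_u\ge t\}$ for
$t=1,\dots,k$ and summing gives $|J|\le\rho\sum_ux_u$, where the sum is over non-roots.
Since $k!/(k-j)!\ge(k/3)^j$,
\[
\Pr(J\subseteq H)\le(3/k)^{|J|}\prod_u(k/|W_u|)^{x_u}\le\kappa^{|J|},
\qquad \kappa=O\big(k^{-1}(k/n)^{1/\rho}\big)=O\big(qp/\log^3n\big).
\]
The inlier graph has density $qp$. It can therefore be coupled to contain
$\Omega(\log^2n)$ independent random graphs of density $C_0\kappa\log(ke)$. Each contains
a lift with probability at least $1/2$. A union bound over the blocks finishes the proof.
\end{proof}

\begin{lemma}[Satisfied Lifts Are Nearly Correct]\label{lem:sound}
With high probability the following holds for every block $R$. If a labelling of a lift
for $R$ equals $r$ on $P$ and satisfies all edges of the lift, then it equals $r$ on at
least $9k/10$ items of $R$.
\end{lemma}

\begin{proof}
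Call an edge of the lift \emph{broken} if $\ell-r$ differs at its ends. Fix a set of $m$
broken edges. By (ii), some spanning tree of $F$ has at most $m/\rho_0$ of them above it.
The edges above this tree form $k$ disjoint copies of it, each with one item of $P$ and
one of $R$. Hence at most $m/\rho_0$ labels in $R$ are wrong, and at most $L^{m/\rho_0}$
labellings have this broken set and equal $r$ on $P$.

There are at most $(3n/k)^{kv}k^{ke}$ lifts and $2^{ke}$ broken sets. The expected number
of satisfied labelled lifts with $m$ broken edges is thus at most
\[
(3n/k)^{kv}(2k)^{ke}L^{m/\rho_0}(2qp)^{ke-m}(q/L)^m
\le(\log n)^{O(k)}\Big(\frac{L^{1/\rho_0}}{pL}\Big)^m,
\]
by the choice of $k$. The last fraction is $n^{-\Omega(1)}$ because $1/\rho_0<1-\beta$.
The sum over $m\ge k/10$ and over all blocks tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Try all $L^k$ labellings of $P$. For each one and each block $R$, search for a satisfied
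labelled lift that extends it, and copy the labels on $R$. Give arbitrary labels to any
remaining items of $V_1$. This takes time $n^{O(k)}=\exp(n^{\delta+o(1)})$. By
Lemmas~\ref{lem:exist} and~\ref{lem:sound}, the true labelling of $P$ yields a candidate
that is correct on a fraction at least $9/10-o(1)$ of $V_1$. Choose $F$ so that
$\delta<\delta^*+\varepsilon$, and apply Lemma~\ref{lem:finish}.
\end{proof}

\subsection{Recovery by Screening}

Now let $q=1$ and $p=\lambda/\sqrt n$. Fix an even $v\ge4$ and put $e=3v/2+1$. For
distinct $i,j\in V_1$, a \emph{gadget} $H$ consists of a path $i,u_1,\dots,u_v,j$ with
inner vertices in $V_2$, and a perfect matching between $\{u_1,\dots,u_{v/2}\}$ and
$\{u_{v/2+1},\dots,u_v\}$ that avoids the edge $u_{v/2}u_{v/2+1}$. It has $e$ edges, its
inner vertices have degree $3$, and $H^+=H\cup\{ij\}$ is Hamiltonian.

Let $\cA=\cA_{ij}$ be the set of arrays $a$ whose support is a gadget and which satisfy
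$\sum_wa_{uw}=0$ for $u\ne i,j$. These are flows from $i$ to $j$, with value
$\xi(a)=\sum_wa_{iw}$. Define
\[
\mu=|\cA|p^e,\qquad \Phi_{ij}(y)=\mu^{-1}\sum_{a\in\cA}\chi_a(Y)\,\omega^{-\xi(a)y}
\quad(y\in\Z_L).
\]
With $\Xi=Y-dr$ we have
\begin{equation}\label{eq:gauge}
\Phi_{ij}(r_i-r_j+y)=\mu^{-1}\sum_{a\in\cA}\chi_a(\Xi)\,\omega^{-\xi(a)y},
\qquad \E\chi_b(\Xi)=p^{|b|}\ \text{ for all }b.
\end{equation}

Flows on $H$ correspond to the $L^{e-v}$ circulations on $H^+$. Each edge of $H^+$ lies
on a cycle, so it carries a uniform value in a uniform circulation. Hence a fraction
$1-O(1/L)$ of the flows have full support, and each value of $\xi$ is taken by a fraction
$O(1/L)$. There are at least $(v/2)!/2$ admissible matchings, and a gadget arises from at
most $2^v$ paths. So $|\cA|\asymp n^e$, and for large $n$
\begin{equation}\label{eq:eta}
\frac1{|\cA|p^{2e}}\le\eta:=\frac{6^v\lambda^{-3v-2}}{(v/2)!}.
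\end{equation}
Choose $v=O(\lambda^{-6})$ so that $\eta\le c\lambda^4$, where $c$ is a small absolute
constant. The constants in the next two lemmas may depend on $\lambda$.

\begin{lemma}[Overlaps]\label{lem:overlap}
Let $b$ be supported in a set $U$ of at most $3e$ pairs. Let $\cA'$ consist of the
$a\in\cA$ whose support meets $U$ and which do not equal $-b$ on their whole support. Then
\[
\sum_{a\in\cA'}p^{|a+b|}=O(n^{-1/2})\,\mu p^{|b|},\qquad
\sum_{a\in\cA}p^{|a+b|}=O(1)\,\mu p^{|b|}.
\]
\end{lemma}

\begin{proof}
For $a\in\cA'$ let $H=\supp a$ and $J=H\cap U$. Let $J'\subseteq J$ be the set of edges
where $a=-b$. Then $J\ne\emptyset$, $J'\ne H$ and $|a+b|\ge e+|b|-|J|-|J'|$.

There are $O(1)$ choices of $(J,J')$. If $J$ touches $v_J$ inner vertices, there are
$O(n^{v-v_J})$ choices of $H$. If $H^+\setminus J'$ has $s$ components, at most
$L^{e-v-|J'|+s-1}$ flows on $H$ have the prescribed values on $J'$. The contribution of
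$(J,J',s)$, divided by $\mu p^{|b|}$, is therefore $O(n^X)$ with
\[
X=s-1-v_J+\tfrac12|J\setminus J'|.
\]
Split $X$ over the components of $H^+\setminus J'$. Suppose a component has $m$ inner
vertices touched by $J$, and $h$ edges of $J\setminus J'$.
\begin{itemize}
\item The component of $i$ and $j$ contributes $h/2-m$, which is zero if $m=0$. It is
negative otherwise, because $h\le1$ if $m=1$, $h\le3$ if $m=2$, and always $2h\le3m+2$.
\item Any other component contributes $1-m+h/2$, which is zero for a single vertex. A
larger component is left by the Hamiltonian cycle at two distinct vertices, through edges
of $J'$. So $m\ge2$ and $2h\le3m-2$, with $h\le1$ if $m=2$. The contribution is negative.
\end{itemize}
Thus $X\le0$. Equality would make every inner vertex touched by $J$ isolated in
$H^+\setminus J'$. Following the path from one such vertex would give $J'=H$. Hence
$X\le-1/2$, which proves the first bound.

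Arrays whose support misses $U$ contribute at most $\mu p^{|b|}$. The remaining $O(1)$
arrays outside $\cA'$ each contribute $p^{|b|-e}\le\eta\mu p^{|b|}$.
\end{proof}

Let $\cL_{ij}=\{y:|\Phi_{ij}(y)|\ge1/2\}$ if this set has at most $\sqrt\eta\,L$
elements, and let $\cL_{ij}=\emptyset$ otherwise.

\begin{lemma}[Short Lists]\label{lem:lists}
With high probability, $r_i-r_j\in\cL_{ij}$ for all but a fraction $16\sqrt\eta$ of the
pairs in $V_1$.
\end{lemma}

\begin{proof}
Put $Q_{ij}=|\Phi_{ij}(r_i-r_j)-1|^2$ and $Q'_{ij}=L^{-1}\sum_y|\Phi_{ij}(y)|^2$. By
\eqref{eq:gauge},
\[
\E Q_{ij}=\mu^{-2}\sum_{a,a'}p^{|a-a'|}-1,\qquad
\E Q'_{ij}=\mu^{-2}\sum_{\xi(a)=\xi(a')}p^{|a-a'|}.
\]
Pairs with disjoint supports contribute at most $1$ to the first sum and $O(1/L)$ to the
second. Equal pairs contribute at most $\eta$ by \eqref{eq:eta}, and the rest contribute
$o(1)$ by Lemma~\ref{lem:overlap}. Both means are thus at most $\eta+o(1)$.

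Next let $i,j,i',j'$ be distinct. Since $\cA=-\cA$, the covariance of $|\Phi_{ij}(y)|^2$
and $|\Phi_{i'j'}(y')|^2$ has modulus at most $\mu^{-4}\sum p^{|a_1+a_2+a_3+a_4|}$. Here
$a_1,a_2\in\cA_{ij}$ and $a_3,a_4\in\cA_{i'j'}$, and the support of $a_3$ or $a_4$, say
$a_3$, meets $U=\supp a_1\cup\supp a_2$. This support also contains an edge at $i'$,
which is outside $U$. Sum over $a_4,a_3,a_2,a_1$ in turn, using the first bound of
Lemma~\ref{lem:overlap} for $a_3$ and the second for the others. The result is
$O(n^{-1/2})$. The same argument applies with fewer factors, and the second bound shows
that all fourth moments are $O(1)$.

The averages of $Q_{ij}$ and $Q'_{ij}$ over pairs therefore have variance $o(1)$. With
high probability both are at most $2\eta$. By Markov's inequality, the fraction of pairs
with $Q_{ij}>1/4$ or $Q'_{ij}>\sqrt\eta/4$ is then at most $8\eta+8\sqrt\eta$.
\end{proof}

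\begin{proof}[Proof of Theorem~\ref{thm:poly}]
The lists use no comparison inside $V_1$. Condition on lists as in
Lemma~\ref{lem:lists}, and put $m=|V_1|$. For $\xi\in\Z_L$ let $M^\xi$ be the Hermitian
matrix on $V_1$ with zero diagonal and
\[
M^\xi_{ij}=\omega^{\xi Y_{ij}}\mathbf 1\{Y_{ij}\in\cL_{ij}\}
-\frac{1-p}L\sum_{y\in\cL_{ij}}\omega^{\xi y}\qquad(i<j).
\]
These entries are independent. They have variance at most $p+\sqrt\eta$ and mean
$p\,\omega^{\xi(r_i-r_j)}\mathbf 1\{r_i-r_j\in\cL_{ij}\}$. Let
$z^\xi=(\omega^{\xi r_i})_{i\in V_1}$. Use the matrix norm bound for the fluctuation and
the Frobenius norm for the pairs whose list misses the truth. With high probability, for
all $\xi$,
\[
\|M^\xi-p\,z^\xi(z^\xi)^*\|=O\big(\eta^{1/4}\sqrt m+\eta^{1/4}pm\big)=O(c^{1/4})\,pm,
\]
with absolute implied constants for large $n$.

Let $X^\xi$ be $m$ times the projection onto a top eigenvector of $M^\xi$. For small $c$,
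the Davis--Kahan theorem gives $\|X^\xi-z^\xi(z^\xi)^*\|_F\le m/10$. Hence at least $4/5$
of the ordered pairs satisfy $L^{-1}\sum_\xi|X^\xi_{ij}-\omega^{\xi(r_i-r_j)}|<1/2$. For
those pairs
\[
\hat d_{ij}:=\arg\max_y\ \operatorname{Re}\sum_\xi X^\xi_{ij}\,\omega^{-\xi y}
\]
equals $r_i-r_j$. Some column of $\hat d$ therefore agrees with a shift of $r$ on $4/5$
of $V_1$. Apply Lemma~\ref{lem:finish} to the list of columns. The running time is
$n^{O(v)}$.
\end{proof}

\subsection{Removing Dense Subgraphs}

We turn to Theorem~\ref{thm:lower}. From now on all constants are absolute. Put
$\theta=nqp^2D^\beta$ and $K=\lceil\log n\rceil$. Since $\Corr_D\le1$, we may assume that
$\theta$ is smaller than a sufficiently large negative power of $K$.

Call a graph \emph{sparse} if each subgraph $M$ has $(1-\beta)|M|\le|V(M)|$. Let $\phi$
be the indicator of sparseness. The number of graphs with $s\ge1$ edges on $m$ given
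items and $j$ further items is at most
\begin{equation}\label{eq:count}
\frac{n^j}{j!}\,\frac{(j+m)^{2s}}{s!}\le8^{\,j+m}\,n^j\,(j+m)^{s-j}.
\end{equation}

\begin{lemma}[Truncation Weights]\label{lem:weights}
For each sparse $H$ with $|H|\le D$ there is a real random variable $w_H$, depending only
on $G$ and $B$ outside $H$, such that
\begin{equation}\label{eq:w}
\E\Big[w_H\prod_{f\in S}B_f\Bigm|G\Big]=p^{|S|}\phi(H\cup S)
\quad\text{for }S\subseteq G\setminus H,\ |H|+|S|\le D.
\end{equation}
Moreover $\E(w_\emptyset-1)^2=O(\theta)$, and $\E w_H^2\le2^{O(|H|)}$ for $H\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $\gamma(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi(H\cup S')$, and set
\[
w_H=\sum_{S\subseteq G\setminus H,\ |H|+|S|\le D}\gamma(S)\prod_{f\in S}\frac{B_f-p}{1-p}.
\]
M\"obius inversion gives \eqref{eq:w}. By orthogonality,
$\E(w_H-1)^2\le\sum_{S\ne\emptyset}\gamma(S)^2(2qp)^{|S|}$, where $S$ now ranges over all
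graphs edge-disjoint from $H$ with $|H|+|S|\le D$. Also $|\gamma(S)|\le2^{|S|}$.

Suppose $\gamma(S)\ne0$. Then each edge of $S$ lies in a minimal non-sparse subgraph of
$H\cup S$, since otherwise the terms of $\gamma(S)$ cancel in pairs. Add these minimal
subgraphs to $H$ one at a time. When $M$ is added to a graph $U\not\supseteq M$, minimality
gives
\[
(1-\beta)|M|>|V(M)|,\qquad(1-\beta)|M\cap U|\le|V(M)\cap V(U)|.
\]
Subtracting and summing, if $S$ has $s$ edges and $j$ vertices outside $V(H)$, then
$j\le(1-\beta)s$.

Put $m=|V(H)|$, so that $j+m\le2D\le n$. By \eqref{eq:count}, the number of such $S$ with
$s$ edges is at most
\[
2^{O(s+m)}\,n^{(1-\beta)s}D^{\beta s}=2^{O(s+m)}(npD^\beta)^s.
\]
Hence $\E(w_H-1)^2\le2^{O(m)}\sum_{s\ge1}(O(\theta))^s$, which gives both bounds.
\end{proof}

\subsection{Expansion in Transpositions}

Write $b\sqsubseteq a$ if $b$ agrees with $a$ on $\supp b$. For a graph $H$, let $v(H)$
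be its number of vertices other than $1$ and $2$. Let $c(H)$ be its number of components
containing neither $1$ nor $2$.

\begin{lemma}[Expansion of the Target]\label{lem:expand}
There are functions $g_a(r)$, for $|a|\le D$, such that $g_0=0$,
\begin{equation}\label{eq:g}
\sum_{b\sqsubseteq a}\E[g_b\,\chi_{a-b}(dr)]=\E[x\,\chi_a(dr)]\qquad(|a|\le D),
\end{equation}
and, for every $r$ and every graph $H$ with $1\le|H|\le D$,
\begin{equation}\label{eq:gnorm}
\sum_{\supp a=H}|g_a(r)|^2\le K^{O(|H|)}\,c(H)!\;n^{|H|-v(H)}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: A swapping identity.}
Consider formal sums $g=\sum_{|a|\le D}g_a(r)\,t^a$. Set $t^at^b=t^{a+b}$ if the supports
are disjoint and $|a|+|b|\le D$, and set $t^at^b=0$ otherwise. For a pair $f$ and a set
$S$ of pairs put
\[
\tau_f=\sum_{\supp a=\{f\}}\chi_a(dr)\,t^a,\qquad\tau_S=\prod_{f\in S}\tau_f,\qquad
T=\prod_f(1+\tau_f)=\sum_a\chi_a(dr)\,t^a.
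\]
Write $g\equiv g'$ if $\E[gT]=\E[g'T]$. Then \eqref{eq:g} says that $g\equiv x$.

Fix two items $u,w$, and let $\partial$ be the set of pairs meeting $\{u,w\}$. Let
$\tilde g$ be obtained from $g$ by exchanging $r_u$ and $r_w$, with the symbols $t^a$
unchanged. Since $\tau_f^2=0$,
\[
T\prod_{f\in\partial}(1-\tau_f)=\prod_{f\notin\partial}(1+\tau_f).
\]
The right side and the law of $r$ are both invariant under the exchange. So
$(g-\tilde g)\prod_{f\in\partial}(1-\tau_f)\equiv0$, that is,
\begin{equation}\label{eq:swap}
g\equiv\tilde g+\sum_{\emptyset\ne S\subseteq\partial}(-1)^{|S|}(\tilde g-g)\,\tau_S .
\end{equation}

\medskip\noindent\textbf{Step 2: Iteration.}
Start from $x$ and apply \eqref{eq:swap} repeatedly, to each term separately. A term has a
graph $H$, the union of the sets $S$ chosen so far. The term vanishes if an edge is
repeated or if $|H|>D$.

When an edge is added, put a \emph{token} at each of its endpoints. A term using
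$\tilde g$ first exchanges the tokens at $u$ and $w$, and then adds the tokens of $S$.
Every term is then a scalar multiple of
\begin{equation}\label{eq:term}
x'(r)\sum_{\supp a=H}\chi_a(y)\,t^a .
\end{equation}
Here $|x'|=1$, and $y_{ij}=r_{i'}-r_{j'}$, where $i',j'$ are the current positions of the
tokens that the edge $ij$ placed at $i,j$.

Items $1$ and $2$ start \emph{active}. An item is \emph{frozen} once it holds at least $K$
tokens or has served $K$ times as $u$. While some active item is not frozen, do the
following.
\begin{itemize}
\item Take the least such item as the \emph{pivot} $u$.
\item Average \eqref{eq:swap} over all \emph{partners} $w\notin\{1,2\}\cup V(H)$ that have
not been partners before. Such an item holds no token.
\item In the first term of \eqref{eq:swap}, make $u$ inactive. In the other terms, make all
vertices of $S$ active.
\end{itemize}
A \emph{history} is the sequence of choices leading to a final term. If its graph has $e$
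edges, it has $N\le3e+2$ steps, because at most $e$ steps add edges and at most $2e+2$
deactivate an item. Since $D\le n/20$, at least $n/2$ partners are always available. So
the scalar multiplying \eqref{eq:term} has modulus at most $(2/n)^N$. Call this modulus
the \emph{weight} of the history.

Let $g$ be the sum of all final terms. Then $g\equiv x$. The coefficient $g_0$ is the
average of $\sgn(r_w-r_{w'})$ over distinct $w,w'\notin\{1,2\}$, which is zero.

Now fix $r$ and $H$, and write $e=|H|\ge1$, $v=v(H)$ and $c=c(H)$. Let $\nu(y)$ be the total
weight of the histories with graph $H$ and final array $y\in\Z_L^H$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\sum_{\supp a=H}|g_a|^2\le L^e\sum_y\nu(y)^2\le L^e\,\|\nu\|_1\|\nu\|_\infty .
\end{equation}

\medskip\noindent\textbf{Step 3: Encoding histories.}
The \emph{code} of a history records the following.
\begin{itemize}
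\item The number $N$, and which steps perform the exchange.
\item For each edge, the step that adds it. This is given by naming an endpoint, and saying
either ``the step where it is the partner'' or ``the $j$th step where it is the pivot'',
with $j\le K$.
\item For each token, the index $j\le K$ of the pivot step of its birthplace at which it
leaves, or $\infty$ if it stays.
\end{itemize}
For the given $H$ there are $K^{O(e)}$ codes. The code and the sequence of partners
determine the history.

\medskip\noindent\textbf{Step 4: Total weight.}
Let $H_1,\dots,H_c$ be the components avoiding $1$ and $2$. At the first step that adds an
edge of $H_i$, the pivot lies outside $H_i$, so the partner lies in $H_i$. For a given code,
the number of partner sequences is therefore at most
\[
N^c\,n^{N-c}\prod_i|V(H_i)|\le2^{O(e)}\,c!\,n^{N-c}.
\]
Here we used $N^c\le3^Nc!$ and $\prod_i|V(H_i)|\le2^v$. Hence
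$\|\nu\|_1\le K^{O(e)}c!\,n^{-c}$.

\medskip\noindent\textbf{Step 5: Largest weight.}
Fix a code and $y$. A \emph{batch} is a nonempty set consisting of all tokens with a given
birthplace and departure index. The tokens of a batch have the same final position. Let
$m$ be the number of batches.

Each edge of $H$ joins two batches. A spanning forest of $H$ has at least $v-c$ edges, and
it remains a forest on the batches. Along an edge, $y$ and one final position determine
the other, because $r$ is injective modulo $L$. So there are at most $n^{m-v+c}$ choices of
all final positions. Fix one.

Suppose a batch leaves its birthplace at some step and ends at $z$. We claim that the
partner $w$ of that step has at most $K$ possible values. The item $z$ is a partner only
once, and pivots are not frozen, so fewer than $K$ tokens born elsewhere end at $z$. If
$w\ne z$, the batch later leaves $w$. Then $w$ was active, so a token born at $w$ leaves
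with the batch and also ends at $z$. Thus $w$ is either $z$ or the birthplace of one of
those fewer than $K$ tokens. This proves the claim.

At the end, every unfrozen item is inactive, so all tokens born there have left. Tokens
never leave a frozen item, so at most $(N+2e)/K\le7e/K$ items are frozen. Hence at least
$m-7e/K$ batches leave their birthplaces, and they do so at distinct steps. Each other step
has at most $n$ possible partners. It follows that
\[
\|\nu\|_\infty\le K^{O(e)}\max_{N,m}\ (2/n)^N\,n^{m-v+c}\,K^N\,n^{N-m+7e/K}
\le K^{O(e)}\,n^{c-v},
\]
since $N\le5e$ and $n^{1/K}\le3$. With Step 4 and \eqref{eq:parseval}, this gives
\eqref{eq:gnorm}.
\end{proof}

\subsection{Dual Certificate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: The certificate.}
Summing over all $b$ with $|b|\le D$ whose support is a sparse subgraph of $G$, define
\[
\Psi=\sum_bp^{|b|}\,g_b(r)\,\overline{\chi_b(Z)}\;w_{\supp b}
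\prod_{f\in\supp b}\frac{1-B_f}{1-p}.
\]
Let $\supp a\subseteq G$ and $|a|\le D$. The average of $\chi_a(Y)\overline{\chi_b(Z)}$ over
$Z$ vanishes unless $b\sqsubseteq a$, $B=0$ on $\supp b$, and $B=1$ on $\supp(a-b)$. In
that case it equals $\chi_{a-b}(dr)$. Subgraphs of sparse graphs are sparse, so
\eqref{eq:w} and \eqref{eq:g} give
\[
\E[\chi_a(Y)\Psi\mid G]=\phi(\supp a)\,p^{|a|}\,\E[x\chi_a(dr)]
=\E[\chi_a(Y)\,x\,w_\emptyset\mid G].
\]
For each $G$ these characters span the estimators of degree at most $D$. Every such
estimator therefore has $\E[\hat xx]=\E[\hat x(\Psi+x(1-w_\emptyset))]$. By
Cauchy--Schwarz and Lemma~\ref{lem:weights},
\[
\Corr_D^2\le2\,\E|\Psi|^2+O(\theta).
\]

\medskip\noindent\textbf{Step 2: Its norm.}
The characters $\chi_b(Z)$ are orthonormal and independent of $(r,G,B)$. By
Lemmas~\ref{lem:weights} and~\ref{lem:expand},
\begin{equation}\label{eq:norm}
\E|\Psi|^2\le\sum_{1\le e\le D}\big(K^{O(1)}nqp^2\big)^e
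\sum_{H\text{ sparse},\ |H|=e}c(H)!\;n^{-v(H)}.
\end{equation}
The factor $c(H)!$ counts the orderings $H_1,\dots,H_c$ of the components avoiding $1$ and
$2$. Let $H_0$ be the rest of $H$, and put $e_i=|H_i|$ and $v_i=v(H_i)$. There are
$2^{O(e)}$ possible sequences $(e_i,v_i)_{0\le i\le c}$.

Sparseness gives $e_i-v_i\le\beta e_i$ for $i\ge1$, and $e_0-v_0\le\beta e_0+2$. By
\eqref{eq:count}, each $H_i$ can be chosen in at most $2^{O(e_i)}n^{v_i}D^{\beta e_i}$ ways.
For nonempty $H_0$ the extra factor $(v_0+2)^2$ is absorbed in $2^{O(e_0)}$. The inner sum
in \eqref{eq:norm} is thus at most $2^{O(e)}D^{\beta e}$. Hence
\[
\E|\Psi|^2\le\sum_{e\ge1}\big(K^{O(1)}\theta\big)^e\le K^{O(1)}\theta.\qedhere
\]
\end{proof}

\subsubsection*{Final Verification of Main Theorem}

Part (a) was proved above. In part (b), $nqp^2=n^{-\beta\delta^*}$, so
Theorem~\ref{thm:lower} gives $\Corr_D^2\le(\log n)^Cn^{-\beta\varepsilon}$. \qed

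\section{Conclusion}

Below the threshold of angular synchronization, an exact ranking can be found in time
$\exp(n^{\delta^*+\varepsilon})$, and estimators of degree $n^{\delta^*-\varepsilon}$ have
vanishing correlation with the order of a single pair. Both bounds come from the density
of $1/(1-\beta)$ comparisons per item. Once the inliers form well-connected subgraphs
above that density, exact consistency identifies them. On smaller scales such subgraphs
are rare enough to be removed from the dual certificate.

Several questions remain open. We do not know whether a polynomial of degree
$n^{\delta^*+\varepsilon}$ succeeds in mean square. The exponent $O(\lambda^{-6})$ in
Theorem~\ref{thm:poly} is probably not optimal, as the form of Theorem~\ref{thm:lower}
suggests $\lambda^{-4}$. Finally, that theorem is proved only for complete comparisons.

\begin{thebibliography}{99}\small
\bibitem{BvH} A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.} 44, 2016.
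\bibitem{BCLSS} B. Barak, C.-N. Chou, Z. Lei, T. Schramm and Y. Sheng. (Nearly) efficient algorithms for the graph matching problem on correlated random graphs. \emph{NeurIPS}, 2019.
\bibitem{BCCFV} A. Bhaskara, M. Charikar, E. Chlamtac, U. Feige and A. Vijayaraghavan. Detecting high log-densities. \emph{STOC}, 2010.
\bibitem{CGGV} A. Carpentier, S. M. Giancola, C. Giraud and N. Verzelen. Low-degree lower bounds via almost orthonormal bases. arXiv:2509.09353.
\bibitem{CGV} A. Carpentier, C. Giraud and N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.
\bibitem{CC} Y. Chen and E. Cand\`es. The projected power method: an efficient algorithm for joint alignment from pairwise differences. arXiv:1609.05820.
\bibitem{CSG} Y. Chen, C. Suh and A. Goldsmith. Information recovery from pairwise measurements. \emph{IEEE Trans. Inform. Theory} 62, 2016.
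\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn and A. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. \emph{COLT}, 2025.
\bibitem{Cuc} M. Cucuringu. Sync-Rank: robust ranking, constrained ranking and rank aggregation via eigenvector and SDP synchronization. arXiv:1504.01070.
\bibitem{DCT} A. d'Aspremont, M. Cucuringu and H. Tyagi. Ranking and synchronization from pairwise measurements via SVD. arXiv:1906.02746.
\bibitem{DMW} A. Dhawan, C. Mao and A. Wein. Detection of dense subhypergraphs by low-degree polynomials. \emph{Random Structures Algorithms}, 2025.
\bibitem{DKWB} Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time algorithms for sparse PCA. \emph{Found. Comput. Math.}, 2024.
\bibitem{Edm} J. Edmonds. Matroids and the greedy algorithm. \emph{Math. Programming} 1, 1971.
\bibitem{EGV} B. Even, C. Giraud and N. Verzelen. Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.
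\bibitem{FKNP} K. Frankston, J. Kahn, B. Narayanan and J. Park. Thresholds versus fractional expectation-thresholds. \emph{Ann. of Math.} 194, 2021.
\bibitem{GZ} T. Gao and Z. Zhao. Multi-frequency phase synchronization. \emph{ICML}, 2019.
\bibitem{Kun} D. Kunisky. Low coordinate degree algorithms II: categorical signals and generalized stochastic block models. arXiv:2412.21155.
\bibitem{LS} G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. arXiv:1912.11347.
\bibitem{Li} Z. Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.
\bibitem{Rao} Y. Rao. A theoretical guarantee for SyncRank. arXiv:2509.22766.
\bibitem{RG} E. Romanov and M. Gavish. The noise-sensitivity phase transition in spectral group synchronization over compact groups. arXiv:1803.03287.
\bibitem{RV} A. Ruci\'nski and A. Vince. Strongly balanced graphs and random graphs. \emph{J. Graph Theory} 10, 1986.
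\bibitem{SW} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. arXiv:2008.02269.
\bibitem{Sin} A. Singer. Angular synchronization by eigenvectors and semidefinite programming. \emph{Appl. Comput. Harmon. Anal.} 30, 2011.
\bibitem{SoW} Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\bibitem{ZB} Y. Zhong and N. Boumal. Near-optimal bounds for phase synchronization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{ZL} Z. S. Zhong and S. Ling. Improved theoretical guarantee for rank aggregation via spectral method. \emph{Inf. Inference}, 2024.
\end{thebibliography}
\end{document}
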